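# Randomised Rounding Is Optimal for Learning Binary Perceptrons, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fitting a perceptron with binary weights to examples $u^{(1)},\dots,u^{(T)}\in\{-1,1\}^n$ is easy for sufficiently many uniformly random examples and NP-hard in the worst case. The exact limit of efficient approximation in the worst case is determined here, assuming NP ≠ RP. If a binary target satisfies $\langle w^*,u^{(t)}\rangle\ge\kappa\sqrt n$ for every $t$, the least error attainable with binary weights in polynomial time is the Gaussian tail $\Phi(-\kappa)$. This is a case of a minimax formula which covers every fixed distribution of the target's margins with finite mean, every fixed weight alphabet in $[-1,1]$ containing $\pm1$ but not $0$, and every loss of bounded variation which does not reward large margins of random sign. Linear programming followed by independent rounding attains the threshold in all these cases. For $T=\alpha n$ with $\alpha$ a large constant, the margin needed to find a consistent binary hypothesis efficiently is shown to be asymptotic to $\sqrt{2\log\alpha}$. In the same regime it is hard to distinguish sign matrices of discrepancy zero from those of discrepancy above $(1-\varepsilon)\sqrt{2n\log\alpha}$, and the constant is best possible.

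## 1. A Problem in Approximation

Let $\mathbb B\triangleq\{-1,1\}$. Given examples $u^{(1)},\dots,u^{(T)}\in\mathbb B^n$, a binary perceptron $w\in\mathbb B^n$ is *consistent* if

$$\langle w,u^{(t)}\rangle\ge0\qquad(1\le t\le T).\tag{1}$$

Fang and Venkatesh [8] recover a target $w^*$ from $O(n\log n)$ examples drawn uniformly from its positive half-space. They set this against the NP-completeness of (1), which goes back to Pitt and Valiant [19]. Golea and Marchand [11] give an efficient learner for all product distributions. For arbitrary data, NP-completeness says only that we cannot expect to satisfy every inequality. How many can we satisfy, and how does the answer depend on the quality of the target?

Call $\langle w,u\rangle/\sqrt n$ the *margin* of $w$ on $u$. The *margin law* of $w$ is the empirical distribution of its $T$ margins. Distances between laws are in the Wasserstein metric, the infimum of $\mathbf E|X-X'|$ over couplings. Three objects are held fixed as $n$ grows.

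- A *loss* $\ell:\mathbb R\to[0,1]$ of bounded variation which can be evaluated in polynomial time. The *cost* of $w$ is the average of $\ell$ over its margins. For $\ell(y)=1\{y<0\}$ the cost is the *error*, the fraction of (1) violated. Put $\ell_\infty\triangleq\frac12(\ell(-\infty)+\ell(+\infty))$.
- An *alphabet* $\mathbb A$, a finite set of rationals with $\mathbb B\subseteq\mathbb A\subseteq[-1,1]\setminus\{0\}$. The learner must output some $w\in\mathbb A^n$. The principal case is $\mathbb A=\mathbb B$.
- A law $\nu$ on $\mathbb R$ with finite mean. The learner is promised a target whose margin law is close to $\nu$.

Throughout, $X\sim\nu$, and $Z$ is an independent standard normal variable with distribution function $\Phi$. For $\mu\sim\rho$ write $\rho\preceq\nu$ (the *convex order*) if $\mathbf E\varphi(\mu)\le\mathbf E\varphi(X)$ for all convex $\varphi$. It is enough to check the functions $\varphi(y)=|y-\tau|$. By Strassen's theorem [23], $\rho\preceq\nu$ exactly when there is a coupling with $\mathbf E[X\mid\mu]=\mu$.

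For $y$ between consecutive elements $a<a'$ of $\mathbb A$ put $V(y)\triangleq(y-a)(a'-y)$. An $\mathbb A$-valued variable $W$ with mean $y$ satisfies $(W-a)(W-a')\ge0$ and $W^2\le1$, so

$$V(y)\le\operatorname{Var}W\le1-y^2.\tag{2}$$

Both bounds are 2-Lipschitz in $y$. For a law $\pi$ on $[-1,1]$, with $v\sim\pi$ and $\mu\sim\rho$, define

$$s_\pi(\lambda,\beta)^2\triangleq(1-\beta)\,\mathbf EV(\lambda v)+\beta\,(1-\lambda^2\mathbf Ev^2),\qquad G_\rho(\lambda,s)\triangleq\mathbf E\,\ell(\lambda\mu+sZ),$$

$$\Psi\triangleq\sup_{\pi,\ \rho\preceq\nu}\ \ \inf_{|\lambda|<1,\ 0<\beta\le1}G_\rho\bigl(\lambda,s_\pi(\lambda,\beta)\bigr).\tag{3}$$

For binary weights this simplifies to

$$\Psi=\sup_{0\le r\le1,\ \rho\preceq\nu}\ \ \inf_{|\lambda|<1}\mathbf E\,\ell\bigl(\lambda\mu+\sqrt{1-\lambda^2r^2}\,Z\bigr).$$

We show that cost $\Psi+\varepsilon$ is attainable in polynomial time, and that cost $\min(\Psi,\ell_\infty)-\varepsilon$ is not, unless NP = RP. The threshold is therefore exactly $\Psi$ whenever $\ell_\infty\ge\Psi$. Since $\Psi\le\mathbf E\ell(Z)$, this condition holds for the error, and for any loss with $\ell(y)+\ell(-y)=1$ almost everywhere. It also holds for any loss tending to 1 at $\pm\infty$. Losses with $\ell_\infty<\Psi$ and alphabets containing zero are left open. Table 1 collects the results.

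| Promise | Attainable | Intractable |
|---|---|---|
| Margin law near $\nu$, with $\ell_\infty\ge\Psi$ | cost $\Psi+\varepsilon$ | cost $\Psi-\varepsilon$ |
| All margins $\ge\kappa$ | error $\Phi(-\kappa)+\varepsilon$ | error $\Phi(-\kappa)-\varepsilon$ |
| All margins $\ge\kappa$, $T=\alpha n$ | consistency at $\kappa=(1+\varepsilon)\sqrt{2\log\alpha}$ | consistency at $\kappa=(1-\varepsilon)\sqrt{2\log\alpha}$ |
| Discrepancy zero, $T=\alpha n$ | discrepancy $(1+\varepsilon)\sqrt{2n\log\alpha}$ | discrepancy $(1-\varepsilon)\sqrt{2n\log\alpha}$ |
| (1) is satisfiable, $n$ odd | error $\frac12-\Omega(n^{-1/2})$, by [5] | error $\frac12-n^{-1/2+\varepsilon}$ |

Table 1: Thresholds for randomised polynomial time, assuming NP ≠ RP. Weights are binary in all rows but the first. The constant $\alpha$ is large in terms of $\varepsilon$. The discrepancy of $w$ is $\max_t|\langle w,u^{(t)}\rangle|$, and that of an instance is its minimum over $w\in\mathbb B^n$.

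The closest earlier lower bound is due to Charikar, Newman and Nikolov [4]. For systems of $O(n)$ sets they prove it NP-hard to tell discrepancy zero from discrepancy $\Omega(\sqrt n)$, which matches the bounds of Spencer [22] and Bansal [1] up to a constant factor. A threshold for the error depends on that constant, and indeed on the whole distribution of the margins. The hardness of weakly learning half-spaces with noise [12] needs data which no half-space fits perfectly. Raghavendra's general theorem [21], and the lower bounds for majority constraints of Cheraghchi, Håstad, Isaksson and Svensson [5], are reductions from unique games. They concern nearly satisfiable instances with constraints of bounded arity. In (1) every constraint involves every variable, and our hard instances can be exactly satisfiable.

Several ingredients are borrowed. Independent rounding is due to Raghavan and Thompson [20], and linear programs with stochastic order constraints appear in Dentcheva and Ruszczyński [6]. Relating a proof system to the maximum of a quadratic form over a polytope goes back to Bellare and Rogaway [2]. We take the linear encoding of smooth label cover from Guruswami, Raghavendra, Saket and Wu [13] and Briët, Regev and Saket [3]. In spirit, our result is a Gaussian counterpart of Feige's theorem that rounding is optimal for maximum coverage [9].

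Two elementary facts will be used repeatedly. First, if two laws give every half-line the same probability to within $d$, their expected losses differ by $O(d)$, because $\ell$ has bounded variation. Second, for $s>0$ the function $y\mapsto\mathbf E\ell(y+sZ)$ is $(1/s)$-Lipschitz, and $G_\rho(\lambda,s)$ is jointly continuous in $(\rho,\lambda,s)$, with the weak topology on laws.

## 2. Relaxation and Rounding

Requiring a vector to have margin law $\nu$ is not a convex constraint. Requiring its margin law to precede $\nu$ in the convex order is one.

**Algorithm R** (*Relax and round*). Given the examples and a small rational $\delta>0$, the algorithm returns a hypothesis in $\mathbb A^n$. For each $\tau\in\delta\mathbb Z$ with $|\tau|\le1/\delta$ it uses a fixed rational $h(\tau)$ between $\mathbf E|X-\tau|+2\delta$ and $\mathbf E|X-\tau|+3\delta$.

**R1.** [Relax.] By linear programming find $v\in[-1,1]^n$ such that, for each such $\tau$,
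$$\frac1T\sum_{t=1}^T\Bigl|\frac{\langle v,u^{(t)}\rangle}{\sqrt n}-\tau\Bigr|\le h(\tau).$$
(The slack in $h$ allows $\sqrt n$ to be replaced by a close rational.)

**R2.** [Shrink and round.] For each $(\lambda,\beta)\in(\delta\mathbb Z)^2$ with $|\lambda|<1$ and $0<\beta\le1$, draw $n$ independent candidates $w$ as follows. Independently for each $i$, round $\lambda v_i$ without bias: with probability $\beta$ to $\pm1$, and otherwise to one of its two neighbours in $\mathbb A$.

**R3.** [Select.] Return a candidate of least cost.

Formula (3) describes this algorithm. An adversary chooses the margin law $\rho$ of the relaxed solution and the empirical law $\pi$ of its components. The learner then chooses how far to shrink and how coarsely to round.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and some $w^*\in[-1,1]^n$ has margin law within $\delta$ of $\nu$, then Algorithm R runs in polynomial time and, with probability $1-e^{-\Omega(n)}$, returns a hypothesis of cost at most $\Psi+\varepsilon$.*

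*Proof.* The program in Step R1 is feasible, since $w^*$ solves it. We claim that for small $\delta$, whatever solution $v$ is found, its laws $\pi$ and $\rho$ admit a grid point with
$$G_\rho(\lambda,s_\pi(\lambda,\beta))\le\Psi+\varepsilon/4.$$
Otherwise take counterexamples $(\pi_\delta,\rho_\delta)$ with $\delta\to0$. The constraint at $\tau=0$ makes the $\rho_\delta$ tight, so a subsequence converges weakly to some $(\pi,\rho)$. Fatou's lemma gives $\mathbf E|\mu-\tau|\le\mathbf E|X-\tau|$ for every real $\tau$, whence $\rho\preceq\nu$. By (3), some admissible $(\lambda,\beta)$ has $G_\rho(\lambda,s_\pi(\lambda,\beta))<\Psi+\varepsilon/4$. Here $s_\pi^2\ge\beta(1-\lambda^2)>0$. By continuity the inequality persists for $(\pi_\delta,\rho_\delta)$ at nearby grid points, a contradiction.

Fix a grid point as in the claim, and note that $s_\pi^2\ge\delta^2$. On an example $u$, a candidate has margin $\lambda\langle v,u\rangle/\sqrt n$ plus a sum of independent centred terms of size at most $2/\sqrt n$. As $u_i^2=1$, this sum has variance $s_\pi(\lambda,\beta)^2$ for every $u$. By the Berry–Esseen theorem the expected cost is at most $\Psi+\varepsilon/2$ for large $n$. By Markov's inequality each of the $n$ candidates has cost at most $\Psi+\varepsilon$ with probability at least $\varepsilon/4$. ∎

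## 3. Intractability

**Theorem 2** *For all $\varepsilon,\delta>0$ there is a randomised polynomial-time reduction from SATISFIABILITY to instances with $T=O(n)$ such that, with probability $1-o(1)$:*

(Y) *if the formula is satisfiable, some $w^*\in\mathbb B^n$ has margin law within $\delta$ of $\nu$, and all its margins lie within $\delta$ of the support of $\nu$;*

(N) *otherwise, every $w\in\mathbb A^n$ has cost greater than $\min(\Psi,\ell_\infty)-\varepsilon$.*

*Hence, unless NP = RP, no randomised polynomial-time algorithm attains cost $\min(\Psi,\ell_\infty)-\varepsilon$ with probability at least $\frac12$ on all large instances of type* (Y).

The last assertion follows from the reduction because costs can be checked, and because NP ⊆ BPP implies NP = RP.

We shall construct a distribution of examples under which a margin is the sum of a signal, a test and a background term. For the target, the last two vanish and the signal has law close to $\nu$. If the formula is unsatisfiable, a hypothesis which fails the test receives a huge margin of random sign. One which passes is forced to look like an output of Step R2, with signal $\lambda\mu$ and a Gaussian background.

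### Choosing the adversary's laws

Since $\ell$ may jump, we need laws which keep the variance away from zero.

**Lemma 1** *For every $\varepsilon>0$ there are $\rho\preceq\nu$, a law $\pi$ on $[-1,1]$ with an atom at $0$, and $\eta>0$, with the following property. If $|\lambda|\le1$, $s\ge0$ and*
$$\mathbf E_\pi V(\lambda v)-\eta\le s^2\le1-\lambda^2\mathbf E_\pi v^2+\eta,\tag{4}$$
*then $s^2\ge\eta$ and $G_\rho(\lambda,s)\ge\Psi-2\varepsilon$.*

*Proof.* Choose $(\pi_0,\rho)$ for which the infimum in (3) is at least $\Psi-\varepsilon$. Call the pairs $(\lambda,s_{\pi_0}(\lambda,\beta))$ occurring in that infimum *admissible*. For $0<\theta\le\frac12$, let $\pi$ be the mixture of $\pi_0$, with weight $1-\theta$, and the point mass at 0. Put $\eta=\theta V(0)/2$, which is positive because $0\notin\mathbb A$. Then (4) implies
$$s^2\ge\tfrac12\mathbf E_{\pi_0}V(\lambda v)+\eta.$$
Suppose that along a sequence $\theta\to0$ there are pairs $(\lambda,s)$ obeying (4) with $G_\rho(\lambda,s)<\Psi-2\varepsilon$. We may assume that they converge to some $(\lambda_0,s_0)$. Then $s_0=s_{\pi_0}(\lambda_0,\beta_0)$ for some $\beta_0\in[0,1]$, so $(\lambda_0,s_0)$ is also a limit of admissible pairs. If $s_0>0$, this contradicts the continuity of $G_\rho$.

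If $s_0=0$, then $\lambda_0v\in\mathbb A$ almost surely under $\pi_0$. In particular $|v|$ is bounded away from zero. Since $V(y)$ is at least a constant multiple of the distance from $y$ to $\mathbb A$, we have $\mathbf E_{\pi_0}V(\lambda v)\ge c|\lambda-\lambda_0|$ near $\lambda_0$, for some $c>0$. Thus $(\lambda-\lambda_0)/s\to0$ along both the offending sequence and the admissible one. Along either sequence, $\lambda\mu+sZ$ tends to $\lambda_0\mu$ from the right when $Z>0$ and from the left when $Z<0$. By dominated convergence, $G_\rho$ has the same limit $\frac12\mathbf E[\ell(\lambda_0\mu+)+\ell(\lambda_0\mu-)]$ along both. This is again a contradiction. ∎

### A system of linear forms

An instance of *smooth label cover* consists of a regular graph with vertex set $U$ and a map $p_{ez}:[k]\to[k']$ for each edge $e$ and each endpoint $z$ of $e$. A labelling $(r_z)_{z\in U}$ satisfies $e=\{z,z'\}$ if $p_{ez}(r_z)=p_{ez'}(r_{z'})$. We use the following result of [13], which builds on Khot [15], in the form given in [3, Theorem 2.1].

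> For every $\zeta>0$ there are constants $k,k'$ for which it is NP-hard to distinguish instances with a labelling satisfying all edges from instances in which every labelling satisfies less than a fraction $\zeta$ of the edges. This holds for instances in which, for each $z$ and each $r\ne r'$, a random edge $e$ at $z$ has $p_{ez}(r)=p_{ez}(r')$ with probability at most $\zeta$.

Call the two kinds of instance *positive* and *negative*. By taking disjoint copies we may suppose that $|U|$ exceeds the length of the original formula. Asymptotic notation below refers to $|U|\to\infty$.

Introduce a real variable $m_{z,f}$ for each $z\in U$ and $f\in\mathbb B^k$, and put
$$q_z(r)\triangleq2^{-k}\sum_f m_{z,f}f_r,\qquad q_{ez}(b)\triangleq\sum_{r:\,p_{ez}(r)=b}q_z(r).$$
Fix a vertex $z_0$. Let $\mathcal L$ be the list of all linear forms in $m$ of the three kinds
$$m_{z,f}-\sum_rq_z(r)f_r,\qquad q_{ez}(b)-q_{ez'}(b)\quad(e=\{z,z'\}),\qquad\sum_rq_z(r)-\sum_rq_{z_0}(r).$$
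Their coefficients are bounded integer multiples of $2^{-k}$. Write $\Delta(m)^2\triangleq\sum_{a\in\mathcal L}a(m)^2$.

If a labelling satisfies all edges, set $m_{z,f}=f_{r_z}$. Then $q_z$ is the indicator of $r_z$, and $\Delta(m)=0$.

**Lemma 2** *Let $\zeta\le1$. Suppose that the instance is negative, that all $|m_{z,f}|\le1$, and that $\Delta=\Delta(m)\le\sqrt\zeta$. Then there is $\lambda\in[-1,1]$ such that*
$$\Bigl|\sum_rq_z(r)-\lambda\Bigr|\le2\Delta\ \text{ for all }z,\qquad\text{and}\qquad\mathbf E_z\|q_z\|_2\le3\sqrt\zeta,$$
*where $z$ is uniform on $U$.*

*Proof.* Take $\lambda=m_{z_0,(1,\dots,1)}$. The forms of the first and third kinds give the first assertion. A form of the first kind with $f=\operatorname{sgn}q_z$ gives $\|q_z\|_1\le1+\Delta\le2$.

We may therefore label the vertices independently so that $z$ receives the label $r$ with probability at least $|q_z(r)|/2$. An edge $e=\{z,z'\}$ is then satisfied with probability at least
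$$\tfrac14\langle q_{ez},q_{ez'}\rangle\ge\tfrac18\bigl(\|q_{ez}\|_2^2+\|q_{ez'}\|_2^2-\Delta^2\bigr).$$
For a random edge $e$ at $z$, expanding the square and using smoothness gives
$$\mathbf E_e\|q_{ez}\|_2^2\ge\|q_z\|_2^2-\zeta\|q_z\|_1^2\ge\|q_z\|_2^2-4\zeta.$$
Now average over all edges. Since the graph is regular, $\zeta\ge\frac14(\mathbf E_z\|q_z\|_2^2-4\zeta)-\Delta^2/8$. Hence $\mathbf E_z\|q_z\|_2^2\le9\zeta$. ∎

### The examples

Given $\varepsilon,\delta\in(0,1)$, choose constants in the following order.

1. Take $\pi,\rho,\eta$ from Lemma 1, and couple $\mu\sim\rho$ with $X$ so that $\mathbf E[X\mid\mu]=\mu$.
2. Let $X'$ be a function of $X$ taking finitely many rational values, each within $\delta/2$ of the support of $\nu$, with $\mathbf E|X-X'|\le\min(\varepsilon\sqrt\eta,\delta/4)$. Let $K\ge1$ bound $|X'|$. If $X=0$ almost surely, take $X'=0$.
3. Choose $\zeta$ with $3\sqrt\zeta\le\min(\eta/8,\ \varepsilon\sqrt\eta/K)$. This fixes $k$.
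4. Put $I=\lceil1/\varepsilon\rceil$, and let $H$ be an integer sufficiently large in terms of all the above.

Let $\omega$ be the law of $f\in\mathbb B^k$ obtained by drawing $v\sim\pi$ and then independent components of mean $v$. Every $\omega(f)$ is positive, as $\pi$ has an atom at 0. Put $M=(|U|+|\mathcal L|)^{10}$.

To each index $j=(z,f)$ assign a *group* of $M_j=2\lceil\omega(f)M/2\rceil$ components. The dimension is $n=\sum_jM_j=(1+o(1))|U|M$.

**Algorithm S** (*Sample a hard example*). Given the label cover instance, the algorithm returns a random $u\in\mathbb B^n$.

**S1.** [Signal.] Choose $z\in U$ uniformly. Draw $\mu\sim\rho$ and, conditionally on $\mu$, independent copies $X_1,\dots,X_k$ of $X'$. For each $f$ let $c'_{z,f}$ be an even integer nearest to $2^{-k}\sqrt n\sum_rf_rX_r$. Set all other entries of $c'$ to zero.

**S2.** [Test.] Choose a scale $i\in\{1,\dots,I\}$ uniformly. For each $a\in\mathcal L$ let $N_a$ be the sum of $H^{2i}n$ fresh random signs. Identifying a form with its coefficient vector, set $c''\leftarrow2^{k+1}\sum_aN_a\,a$.

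**S3.** [Combine.] Set $c\leftarrow c'+c''$. If some $|c_j|>M^{0.9}$, set $c\leftarrow c'$ instead.

**S4.** [Fill.] Independently for each $j$, fill group $j$ of $u$ with a uniformly random sign vector of sum $c_j$.

Step S4 is possible because $c_j$ and $M_j$ are even, $M_j=\Theta(M)$, and $|c'_j|=O(\sqrt n)=O(M^{0.55})$. There are $O(M^{0.1})$ groups, and $\mathbf E|c''_j|=O(M^{0.65})$. By Markov's inequality, Step S3 discards the test with probability $o(1)$.

The only real constants used are $\omega$ and the law of $(X_1,\dots,X_k)$. Both are distributions on fixed finite sets. We may replace them by close dyadic approximations, which alter the estimates below by arbitrarily little. Algorithm S then runs in polynomial time.

**Lemma 3** *For large $|U|$ the output $u$ of Algorithm S has the following properties.*

(i) *In a positive instance there is $w^*\in\mathbb B^n$ whose margin is always within $2^k/\sqrt n$ of a variable distributed as $X'$. If $X=0$ almost surely, this margin is identically zero.*

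(ii) *In a negative instance every $w\in\mathbb A^n$ has $\mathbf E\,\ell(\langle w,u\rangle/\sqrt n)\ge\min(\Psi,\ell_\infty)-7\varepsilon$.*

*Proof.* For any $w$, let $m_j$ and $d_j$ be the empirical mean and variance of its components in group $j$. Its margin is $Y_1+Y_2+Y_3$, where
$$Y_1=\frac{\langle c',m\rangle}{\sqrt n},\qquad Y_2=\frac{\langle c-c',m\rangle}{\sqrt n},\qquad Y_3=\frac1{\sqrt n}\sum_jW_j,$$
and $W_j$ is the contribution of group $j$ to $\langle w,u\rangle$, less $c_jm_j$. We describe the three terms in turn.

The signal satisfies
$$\Bigl|Y_1-\sum_rq_z(r)X_r\Bigr|\le2^k/\sqrt n.\tag{5}$$

Unless the test is discarded, $Y_2=2^{k+1}n^{-1/2}\sum_aN_a\,a(m)$. At scale $i$ this is a weighted sum of random signs with standard deviation
$$\sigma_i\triangleq2^{k+1}H^i\Delta(m).$$
No sign has weight exceeding $\sigma_i/\sqrt n$.

Given $c$, the $W_j$ are independent and centred. Each is twice a centred sum sampled without replacement, so
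$$\mathbf E[W_j^2\mid c]=\frac{M_j^2-c_j^2}{M_j-1}\,d_j,\qquad\mathbf E[|W_j|^3\mid c]=O(M^{3/2}),$$
the latter by Hoeffding's inequality for such sums [14]. The conditional variance of $Y_3$ is thus $(1+o(1))s^2$, where
$$s^2\triangleq\frac1n\sum_jM_jd_j\le1.$$
The third absolute moments of the summands of $Y_3$ total $O(|U|^{-1/2})$. If $s^2\ge\eta$, the Berry–Esseen theorem shows that the conditional distribution function of $Y_3$ is within $o(1)$ of that of $sZ$, uniformly in $c$ and $w$.

For (i), take a labelling which satisfies all edges, and give every component in group $(z,f)$ the weight $f_{r_z}$. Then $\Delta(m)=0$ and every $d_j=0$, so $Y_2=Y_3=0$. By (5), $Y_1$ is within $2^k/\sqrt n$ of $X_{r_z}$. If $X'=0$, then $c'=0$ and $Y_1=0$.

For (ii), fix $w$ and condition on the scale $i$. Since $\sigma_{i+1}=H\sigma_i$, at most one scale has $H^{-1/2}<\sigma_i<H^{1/2}$. That scale has probability $1/I\le\varepsilon$. Two cases remain.

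*The test fails: $\sigma_i\ge H^{1/2}$.* By the Berry–Esseen theorem, the distribution function of $Y_2/\sigma_i$ is within $o(1)$ of $\Phi$. Also $|Y_1|\le kK+1$ and $\mathbf EY_3^2\le2$. So, for $H$ and $|U|$ large, the margin exceeds $H^{1/4}$ with probability as near to $\frac12$ as we please, and likewise falls below $-H^{1/4}$. The expected loss is therefore at least $\ell_\infty-\varepsilon$.

*The test passes: $\sigma_i\le H^{-1/2}$.* Then $\Delta=\Delta(m)\le1/H$, and Lemma 2 supplies a number $\lambda$.

We first locate $s$. Draw $z$ uniformly, and draw $(v,f)$ as in the definition of $\omega$. Given $v$, the differences $f_r-v$ are independent and centred with variance at most 1. Hence
$$\mathbf E|m_{z,f}-\lambda v|\le\Delta+\mathbf E\Bigl|\sum_rq_z(r)(f_r-v)\Bigr|+2\Delta\le3\Delta+3\sqrt\zeta\le\eta/4.$$
By (2), $V(m_j)\le d_j\le1-m_j^2$. Average these inequalities with the weights $M_j/n=(1+o(1))\,\omega(f)/|U|$. Since both bounds are 2-Lipschitz, $(\lambda,s)$ satisfies (4). Lemma 1 now gives $s^2\ge\eta$ and $G_\rho(\lambda,s)\ge\Psi-2\varepsilon$.

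We next locate the signal. Put $\mu'=\mathbf E[X'\mid\mu]$, so that $|\mu'|\le K$ and $\mathbf E|\mu'-\mu|\le\varepsilon\sqrt\eta$. Given $\mu$, the differences $X_r-\mu'$ are independent and centred with variance at most $K^2$. By (5) and Lemma 2,
$$\mathbf E|Y_1+Y_2-\lambda\mu|\le\frac{2^k}{\sqrt n}+3K\sqrt\zeta+2K\Delta+\varepsilon\sqrt\eta+\sigma_i\le3\varepsilon\sqrt\eta.$$

Finally, replace $Y_3$ by $sZ$ conditionally on $c$, and use the Lipschitz bound $1/s\le1/\sqrt\eta$. The expected loss is at least
$$G_\rho(\lambda,s)-3\varepsilon-o(1)\ge\Psi-5\varepsilon-o(1).$$
Averaging over the scales proves (ii). ∎

*Proof of Theorem 2.* Draw $T=\lceil\varepsilon^{-2}n\log|\mathbb A|\rceil$ independent examples by Algorithm S. In a positive instance, (Y) follows from Lemma 3(i) and the law of large numbers for the finitely valued $X'$. In a negative instance, Hoeffding's inequality and a union bound show that, except with probability $|\mathbb A|^ne^{-2\varepsilon^2T}=o(1)$, every $w$ has cost at least $\min(\Psi,\ell_\infty)-8\varepsilon$. It remains to rename $\varepsilon$. ∎

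## 4. Half-Space Data

We now evaluate the threshold for the error, for which $\ell_\infty=\frac12\ge\Psi$. Let $\mathbb A$ consist of $L$ equally spaced levels from $-1$ to $1$, with $L$ even and fixed. Binary weights correspond to $L=2$.

**Theorem 3** *For the error and this alphabet the following hold.*

(a) *If $X\ge0$, then $\Psi=\mathbf E\,\Phi(-(L-1)X)$.*

(b) *For general $\nu$, $\Psi<\frac12$ if and only if $\mathbf EX\ne0$.*

(c) *Fix $\kappa\ge0$ and $\varepsilon>0$. If a target in $[-1,1]^n$ has all margins at least $\kappa$ and $n$ is large, error $\Phi(-(L-1)\kappa)+\varepsilon$ is attainable in randomised polynomial time. Unless NP = RP, error $\Phi(-(L-1)\kappa)-\varepsilon$ is not, even when the target is binary and $T=O(n)$.*

*Proof.* (a) We have $V\le V(0)=(L-1)^{-2}$. Let $\pi$ be the point mass at 0, and let $\rho=\nu$. Then $s_\pi\ge1/(L-1)$, which gives the lower bound on $\Psi$.

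Conversely, any $\rho\preceq\nu$ is carried by $[0,\infty)$. Letting $\lambda\to1$ and $\beta\to0$ bounds the infimum in (3) by $\mathbf E\Phi(-(L-1)\mu)$. The function $\Phi(-y)$ is convex on $[0,\infty)$, so this is at most $\mathbf E\Phi(-(L-1)X)$.

(b) If $\mathbf EX=0$, we may take $\mu=0$, and then $G_\rho=\frac12$ identically. Otherwise take $\beta=1$ and a small $\lambda$ with the sign of $\mathbf EX$, so that $\frac12\le s_\pi\le1$. Let $\varphi$ be the convex function equal to $y^2$ for $|y|\le1$ and to $2|y|-1$ elsewhere. Then $\Phi(-y)\le\frac12-y/\sqrt{2\pi}+\varphi(y)$. Since $\mathbf E\mu=\mathbf EX$, we obtain, uniformly in the adversary's choices,
$$G_\rho\le\tfrac12-|\lambda\,\mathbf EX|/\sqrt{2\pi}+\mathbf E\varphi(2\lambda X).$$
The last term is $o(|\lambda|)$ by dominated convergence.

(c) For the algorithm, replace Step R1 by the linear program which asks for all margins to be at least $\max(\kappa-\delta,0)$. Round with $\lambda=1-\delta$ and $\beta=\delta$. The variance lies between $\delta^2$ and $(L-1)^{-2}+\delta$, and for small $\delta$ the last paragraph of the proof of Theorem 1 applies. For the lower bound, apply Theorem 2 and part (a) to the point mass at $\kappa+2\delta$, with $\delta$ small. ∎

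The threshold in (c) is also the optimal generalisation error of polynomial-time learners with hypotheses in $\mathbb A^n$, over all distributions on which a binary target has margin at least $\kappa$. The upper bound follows by uniform convergence from $O(n)$ examples. For the lower bound, Algorithm S supplies a learner with any polynomial number of positive examples, and the error of its output can be estimated by further sampling.

For the uniform half-space data of [8], the target's margin law tends to that of $|Z|$, and the target can be recovered exactly. Over all instances with approximately that margin law, part (a) puts the threshold for binary weights at $\mathbf E\Phi(-|Z|)=\frac14$. Shifting $\nu$ slightly to the right shows that the hard instances can be taken to be satisfiable.

## 5. Consistent Hypotheses

When $T=\alpha n$, a large enough constant margin allows every inequality in (1) to be satisfied. Independent rounding does not achieve this, so we use a variant of the walk of Lovett and Meka [18]. Its steps are orthogonal to the current point, as in [16]. Li, Schramm and Zhou [17] analyse related algorithms on random instances.

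Iterating the partial colouring theorem of [18] gives the following. For $d\le T$, any $T\times d$ sign matrix and any point of $[-1,1]^d$, one can find in randomised polynomial time a vertex of the cube which changes each row sum by at most $C\sqrt{d\log(2T/d)}$. Here $C$ is an absolute constant. We apply this to only a small fraction of the components.

**Algorithm R′** (*Round along a walk*). Given $v\in[-1,1]^n$ and constants $\delta,\kappa>0$, the algorithm returns a vertex whose margins are close to those of $v$, or fails. Arithmetic is carried out to polynomially many digits.

**R′1.** [Initialise.] Set $x\leftarrow v$.

**R′2.** [Inspect.] Let $F=\{i:|x_i|\le1-1/n\}$. Call an example $u$ *tight* if $|\langle x-v,u\rangle|\ge\kappa\sqrt n$. If more than $\delta^2n$ examples are tight, fail. Otherwise, if $|F|\le\delta n$, go to Step R′4.

**R′3.** [Step.] Consider the vectors supported on $F$ and orthogonal to $x$ and to all tight examples. Choose a uniformly random member $e$ of an orthonormal basis of this space. Set $x\leftarrow x\pm e/n$ with a random sign, and return to Step R′2.

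**R′4.** [Finish.] Round the components outside $F$ to the nearest sign, and those in $F$ by the method of [18].

**Theorem 4** *For every $\varepsilon\in(0,1)$ and every sufficiently large constant $\alpha$, the following hold for $T=\lfloor\alpha n\rfloor$ and large $n$. Put $\kappa_\alpha=\sqrt{2\log\alpha}$.*

(a) *From any $v\in[-1,1]^n$ one can find, in randomised polynomial time, $w\in\mathbb B^n$ with $|\langle w-v,u^{(t)}\rangle|\le(1+\varepsilon/2)\kappa_\alpha\sqrt n$ for all $t$. In particular, discrepancy $(1+\varepsilon)\kappa_\alpha\sqrt n$ is always attainable, and (1) can be solved whenever a target has all margins at least $(1+\varepsilon)\kappa_\alpha$.*

(b) *Unless NP = RP, no randomised polynomial-time algorithm solves (1) whenever a binary target has all margins at least $(1-\varepsilon)\kappa_\alpha$. Nor can such an algorithm distinguish discrepancy zero from discrepancy above $(1-\varepsilon)\kappa_\alpha\sqrt n$.*

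*Proof.* (a) Run Algorithm R′ with $\delta$ small in terms of $\varepsilon$, and with $\kappa=\kappa_\alpha/\sqrt{1-4\delta}$. The point $x$ stays in the cube, and each step increases $\|x\|_2^2$ by $n^{-2}$. So there are at most $n^3$ steps. The space in Step R′3 has dimension at least $|F|-\delta^2n-1\ge(1-2\delta)|F|$.

For each example $u$, the process $\langle x-v,u\rangle/\sqrt n$ is a martingale with increments at most $1/n$. The projection of $u$ on the space has squared length at most $|F|$, so each increment has conditional variance at most $n^{-3}/(1-2\delta)$. By Freedman's inequality [10], $u$ becomes tight with probability at most
$$2\exp\Bigl(-\frac{\kappa^2}{2/(1-2\delta)+2\kappa/n}\Bigr)\le2e^{-(1-3\delta)\kappa^2/2}\le2\alpha^{-1-\delta}.$$
The expected number of tight examples is at most $2\alpha^{-\delta}n$, which is below $\delta^2n/4$ for large $\alpha$. The walk therefore fails with probability at most $\frac14$, and may be repeated.

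The margin on a tight example never moves again during the walk. For $\alpha\ge2/\delta$, a successful run thus ends with
$$|\langle w-v,u\rangle|\le\kappa\sqrt n+2+C\sqrt{\delta n\log(2\alpha/\delta)}\le\bigl((1-4\delta)^{-1/2}+C\sqrt\delta\bigr)\kappa_\alpha\sqrt n+2.$$
This proves the bound. For the two consequences, take $v=0$, or find $v$ with all margins at least $(1+\varepsilon/2)\kappa_\alpha$ by linear programming.

(b) Put $\kappa=(1-\varepsilon)\kappa_\alpha$ and $\mathbb A=\mathbb B$. Apply Lemma 3, with sufficiently fine accuracy, to the error and a point mass slightly above $\kappa$. In a positive instance all margins of the target exceed $\kappa$. In a negative instance, by Theorem 3(a), every $w$ errs on a random example with probability at least $\Phi(-\kappa)/2$. The probability that some $w$ is consistent on $T$ independent examples is then at most
$$2^n\exp\bigl(-T\Phi(-\kappa)/2\bigr).$$
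This is $o(1)$ for large $\alpha$, because $\alpha\Phi(-(1-\varepsilon)\kappa_\alpha)\to\infty$.

For discrepancy, take $\ell(y)=1\{|y|>\kappa\}$ and $X=0$. Then $\ell_\infty=1$ and $\Psi=2\Phi(-\kappa)$. By Lemma 3(i) a positive instance has discrepancy zero. In a negative instance the same union bound applies. ∎

When no margin is promised, Theorem 3(c) rules out any constant advantage over random guessing. The sharper statement in the last row of Table 1 now follows quickly.

**Theorem 5** *Fix $\varepsilon>0$. Unless NP = RP, no randomised polynomial-time algorithm finds, for every satisfiable system (1) with $n$ large and odd, a binary hypothesis of error at most $\frac12-n^{-1/2+\varepsilon}$.*

*Proof.* Start from a discrepancy instance produced in Theorem 4(b). It has an even number $N$ of columns and $O(N)$ rows. Fix an integer $b>1+1/\varepsilon$. Form an example by concatenating $N^b$ independent random rows, each multiplied by a random sign, and appending the component $+1$. The dimension $n=N^{b+1}+1$ is odd.

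If the original discrepancy is zero, some binary vector has inner product 1 with every such example.

Otherwise, fix any $w\in\mathbb B^n$. Each block contributes a nonzero even integer with probability $\Omega(1/N)$. So, except with exponentially small probability, $\Omega(N^{b-1})$ blocks do. Their sum $Y$ is even and symmetric. The Littlewood–Offord–Erdős inequality [7] gives
$$\mathbf P(Y=0)=O(N^{-(b-1)/2})=O(n^{-1/2+1/(b+1)}).$$
Hence $w$ errs with probability at least $\mathbf P(Y<0)=\frac12-O(n^{-1/2+1/(b+1)})$.

Draw $T=n^2$ examples. With probability at least $1-2^ne^{-2n}$, no hypothesis has empirical error more than $n^{-1/2}$ below its expectation. Every error then exceeds $\frac12-n^{-1/2+\varepsilon}$, so the supposed algorithm would distinguish the two cases. ∎
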